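\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{{\rm R}}
\newcommand{\Hs}{\mathcal H}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Proof}{\noindent{\bf Proof.} }
\newcommand{\QED}{\par\vspace{0.1cm}{\bf Q.E.D.}\par\vspace{0.2cm}}

\title{Steering control-affine systems by smooth feedback:\\ a sharp bound for the dimension of the failure set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Every smooth, asymptotically controllable, control-affine system in $\R^n$ with a closed convex control set admits, for each $\theta>0$, a static feedback that is smooth off the origin and steers to the origin all states outside a set of Hausdorff dimension at most $n-1+\theta$. For $n\ge3$ the number $\theta$ cannot be removed, even for real analytic systems. The feedback comes from a semi-classical superposition of local branches of a Bellman or control Lyapunov function. For a semi-quadratic cost with a nondegenerate stabilizable linearization and a finite, radially unbounded Bellman function, it is smooth everywhere and equals the optimal feedback outside any prescribed neighborhood of the singular set.
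\end{abstract}

\section{Introduction}

A controllable system need not have a continuous stabilizing feedback \cite{Brockett}. One can keep all initial states and accept a discontinuous feedback \cite{CLSS}, \cite{AB}, \cite{RT}. Alternatively, one can keep the feedback smooth and give up some initial states. This paper determines how large, in terms of dimension, the lost set has to be in the worst case.

Our starting point is Nikitin's work \cite{Nikitin} on the semi-quadratic cost
$$
\int_0^\infty \big(\varepsilon(x)+\langle u,Q(x)u\rangle\big)\,dt .
$$
There the optimal trajectories are viewed as light rays, and the Bellman function is the least of the actions of the rays through a point. Nikitin proposes to replace it near caustics by the logarithm of a wave function built with Maslov's canonical operator. He assumes that the minimizing ray is always unique, and he does not estimate what happens to trajectories that enter the modified region. In general several rays compete, and then smoothing can trap trajectories forever.

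We keep the idea of superposing waves but make the frequency imaginary. Roughly, the minimum of the branches $S_j$ is replaced by $W=-k^{-1}\ln\sum_j e^{-kS_j}$. Two facts then govern the closed loop. First, a trajectory can lose optimality only where the flow expands volume, at a rate at least proportional to $k$ times the loss. Second, in a suitable metric no length grows appreciably faster than volume. Together they force the trapped trajectories into a set of codimension almost one.

This gives Theorem \ref{main}. Take any smooth asymptotically controllable system that is affine in a control ranging over a closed convex set, and any $\theta>0$. Then some feedback, smooth off the origin and bounded on bounded sets, steers to the origin every state outside a set of zero $(n-1+\theta)$-dimensional Hausdorff measure. Drift is allowed, and nothing is assumed about Lie brackets or singular trajectories. If a smooth local stabilizer exists, then the feedback is smooth everywhere and the origin is asymptotically stable. Without one we claim attraction only.

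Theorem \ref{optimal} treats the semi-quadratic problem under the hypotheses of Definition \ref{standard}. The same construction leaves the optimal feedback unchanged outside a given neighborhood of the singular set. Moreover, the states of a given compact set from which it is not nearly optimal have small $(n-1+\theta)$-dimensional Hausdorff content.

One might expect that the lost set can always be reduced to a union of separating hypersurfaces. Theorem \ref{sharp} shows that it cannot. For each $n\ge3$ there are systems for which every locally Lipschitz feedback loses a set of dimension strictly greater than $n-1$. With bounded controls this persists under perturbation of the system.

The closest earlier results are the following. Rantzer \cite{Rantzer} gave a density criterion for convergence of almost all trajectories. For driftless systems, Rifford \cite{Rifford05} constructed smooth feedbacks that lose a set of Lebesgue measure zero. For driftless nonholonomic systems without singular minimizers, Rifford and Tr\'elat \cite{RT} obtained stabilizing feedbacks that are smooth outside a set of dimension at most $n-1$, on which they may jump. Kunisch and V\'asquez-Varas \cite{KV1} proved near-optimality of smooth feedbacks in $L^p$, on growing finite horizons, under regularity and Lyapunov-type hypotheses. We know of no earlier bound below $n$ for the dimension of the lost set for general systems with drift.

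Several tools are borrowed. The exponential smoothing of a minimum is Maslov's dequantization \cite{KM}. Minima of smooth functions are used for feedback design in \cite{AB}, \cite{BP}, and smoothed minima are studied in \cite{KV2}. Bounding dimension by comparing expansion rates goes back to Douady and Oesterl\'e \cite{DO}; see \cite{LB} for the use of Lyapunov functions and \cite{SW} for stable sets of hyperbolic sets. The lower bound uses a topological horseshoe \cite{KY}.

\section{Preliminaries}

We study the system
\begin{equation}
\label{system}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in U .
\end{equation}
Here $f$ and the $n\times m$ matrix $g$ are smooth, meaning $C^\infty$, and $f(0)=0$. The set $U\subset\R^m$ is closed, convex and contains $0$. Put $\Omega=\R^n\setminus\{0\}$. Closures and boundaries of subsets of $\Omega$ are taken in $\Omega$. A function on $\Omega$ is called {\it proper} if it is continuous and positive, tends to $0$ at the origin, and tends to $\infty$ at infinity.

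\begin{definition}
The system (\ref{system}) is asymptotically controllable if the following hold. Every state is steered asymptotically to $0$ by a measurable, locally bounded control with values in $U$. For every neighborhood of $0$, all sufficiently small states can be so steered within that neighborhood, by controls with values in one fixed compact set.
\end{definition}

We use the theorem of Sontag \cite{Sontag} in the form given in \cite{CLSS}. An asymptotically controllable system has a proper function $V^*$, extended by $V^*(0)=0$, a positive continuous function $d$ on $\Omega$, and a nondecreasing function $\alpha$ such that
\begin{equation}
\label{clf}
\min\{\langle p,f(y)+g(y)u\rangle:\ u\in U,\ |u|\le\alpha(|y|)\}\le-d(y)
\end{equation}
for every $y\in\Omega$ and every proximal subgradient $p$ of $V^*$ at $y$.

\begin{definition}
Let $u:\Omega\to U$ be a locally Lipschitz feedback. Let $\varphi_t(x)$, $0\le t<t^*(x)$, be the maximal closed-loop solution in $\Omega$ starting at $x$. The failure set $E(u)$ consists of those $x\in\Omega$ for which $\varphi_t(x)$ does not tend to $0$ as $t\to t^*(x)$.
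\end{definition}

Thus escape to infinity counts as failure, while reaching the origin in finite time does not. We write $\Hs^s$ for Hausdorff measure and
$$
\Hs^s_\infty(A)=\inf\Big\{\sum_i(\operatorname{diam}A_i)^s:\ A\subset\bigcup_iA_i\Big\}
$$
for Hausdorff content. The two have the same null sets.

For the optimization problem we take $U=\R^m$, a smooth function $\varepsilon$ with $\varepsilon(0)=0$ and $\varepsilon>0$ on $\Omega$, and a smooth symmetric positive definite matrix $Q(x)$. The Bellman function is
\begin{equation}
\label{bellman}
B(x)=\inf\int_0^\infty\big(\varepsilon(x(t))+\langle u(t),Q(x(t))u(t)\rangle\big)\,dt ,
\end{equation}
where the infimum is over the locally square integrable controls that steer $x$ asymptotically to $0$. The Hamiltonian of the problem is
\begin{equation}
\label{quadH}
H(x,p)=\varepsilon(x)+\langle p,f(x)\rangle-\tfrac14\langle p,g(x)Q^{-1}(x)g^T(x)p\rangle .
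\end{equation}

\begin{definition}
\label{standard}
The problem (\ref{system}), (\ref{bellman}) is called standard if the pair $(Df(0),g(0))$ is stabilizable, the Hessian of $\varepsilon$ at $0$ is positive definite, $B$ is finite, and $B(x)\to\infty$ as $|x|\to\infty$. Its singular set consists of the points that have no neighborhood on which $B$ is smooth.
\end{definition}

\section{Branches of the Bellman function}

In this section both problems are reduced to the same data: a Hamiltonian, and a family of smooth functions that nearly satisfy the Bellman inequality.

Call a smooth function $H$ on $\Omega\times\R^n$ an {\it admissible Hamiltonian} if it is concave in $p$, the function $\varepsilon(x):=H(x,0)$ is positive, and
\begin{equation}
\label{compare}
-H_{pp}(x,p')\le -C\,H_{pp}(x,p)
\end{equation}
with a constant $C$ that is uniform for $(x,p,p')$ in compact sets. The Hamiltonian (\ref{quadH}) is admissible with $C=1$.

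A {\it system of branches} is a locally finite open cover $\{\Omega_j\}$ of $\Omega$, together with functions $S_j$ smooth near $\overline\Omega_j$, such that the envelope
$$
S(x)=\min\{S_j(x):\ x\in\Omega_j\}
$$
is proper and $S_j>S$ on $\partial\Omega_j$. It is an {\it $\eta$-system} for $H$ if
\begin{equation}
\label{eta}
H(x,\nabla S_j(x))\le\eta\,\varepsilon(x)\qquad\mbox{for all $j$ and all }x\in\Omega_j .
\end{equation}

Such systems are obtained as follows. Let $V$ be proper and smooth outside a closed set $\Sigma\subset\Omega$, and let $\mathcal N$ be an open neighborhood of $\Sigma$. Suppose that for every $x\in\Sigma$ a smooth function $R_x$ {\it touches $V$ from above at $x$}, that is, $R_x\ge V$ near $x$ and $R_x(x)=V(x)$. On the closed ball with center $x$ and radius $\rho<|x|/4$ put
\begin{equation}
\label{cap}
S_x(y)=R_x(y)+|y-x|^2-\rho^2/2 .
\end{equation}
Choose $\rho$ so small that the ball lies in $\mathcal N$ and $R_x\ge V\ge\rho^2$ on it. Since $\nabla S_x$ does not depend on $\rho$, we can also make any given open condition satisfied by $(x,\nabla R_x(x))$ hold for $(y,\nabla S_x(y))$ on the whole closed ball.

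We have $S_x<V$ at the center, $S_x>V$ on the boundary sphere, and $S_x\ge V/2$ on the ball. In each shell $\{2^i\le|x|\le2^{i+1}\}$ select finitely many centers so that the sets $\{S_x<V\}$ cover the part of $\Sigma$ in that shell. Denote the selected open balls and functions by $\Omega_j,S_j$, $j\ge1$.

Let $S(y)$ be the least of $V(y)$ and the numbers $S_j(y)$ with $y\in\Omega_j$. Then $S$ is continuous and $S<V$ on $\Sigma$. Add the branch
$$
S_0=V,\qquad \Omega_0=\{y:\ V(y)-S(y)<\min(1,\operatorname{dist}(y,\Sigma))\}.
$$
The closure of $\Omega_0$ misses $\Sigma$, we have $S_0>S$ on $\partial\Omega_0$, and $\Omega_0$ contains every point where $S=V$. We have therefore obtained a system of branches with envelope $S$, and
\begin{equation}
\label{envelope}
V/2\le S\le V,\qquad\mbox{$S_0=V$ is the only branch outside $\mathcal N$.}
\end{equation}

\begin{lemma}
\label{branchB}
For a standard problem, $B$ is proper, and there is $\delta>0$ such that $B$ is smooth near $\{B\le\delta\}$. On this set the feedback $-\frac12Q^{-1}g^T\nabla B$ is optimal and exponentially stabilizing. For every $\eta>0$ and every open neighborhood $\mathcal N$ of the singular set, the Hamiltonian (\ref{quadH}) has an $\eta$-system satisfying (\ref{envelope}) with $V=B$.
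\end{lemma}

\Proof By the classical local theory \cite{Lukes}, \cite{vdS}, the equation $H(x,\nabla V_1)=0$ has a smooth solution near $0$, with a nondegenerate minimum $V_1(0)=0$, whose feedback is exponentially stabilizing. Along any controlled trajectory near $0$ the running cost is at least $-\dot V_1$, with equality for this feedback. A trajectory that tends to $0$ and visits the boundary of a small compact set $\{V_1\le2\delta\}$ pays at least $2\delta$ after its last visit. Hence $B=V_1$ on this set and $B\ge2\delta$ outside it.

Trajectories of bounded total cost stay in a sublevel set of $B$, which is bounded. They therefore reach $\{B\le\delta\}$ in bounded time, with controls bounded in $L^2$. The dynamics is affine and the cost is convex in $u$. Passing to weak limits shows that optimal controls exist and that $B$ is lower semicontinuous.

Fix $x$, an optimal control $\bar u$, and a time $t_1$ at which the optimal trajectory lies in $\{B<\delta\}$. Let $R_x(y)$ be the cost of applying $\bar u$ on $[0,t_1]$ from $y$, plus the value of $B$ at the endpoint. This function is smooth near $x$ and touches $B$ from above at $x$. In particular $B$ is continuous, hence proper.

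Apply the maximum principle to this free-endpoint problem. The adjoint vector equals $\nabla R_x(x)$ at time $0$ and $\nabla B$ at time $t_1$, and $H$ is constant along the extremal. Thus $H(x,\nabla R_x(x))=0$. Off the singular set this says $H(x,\nabla B)=0$. Now use the construction above with the open condition $H<\eta\varepsilon$.
\QED

\begin{lemma}
\label{branchC}
Let (\ref{system}) be asymptotically controllable. Then there are an admissible Hamiltonian $H$, a $0$-system for it, and a smooth map $\upsilon:\Omega\times\R^n\to U$ such that
$$
H_p(x,p)=f(x)+g(x)\upsilon(x,p),
$$
and $\upsilon$ is bounded for bounded $x$. If a smooth feedback $u_0$ with values in $U$ makes the origin locally asymptotically stable, we can arrange that $\upsilon(x,p)=u_0(x)$ for small $x$.
\end{lemma}

\Proof We first regularize $V^*$, following the ideas of \cite{CLSS}, \cite{Rifford00}. Let
$$
V^*_\sigma(x)=\min_y\big(V^*(y)+|x-y|^2/(2\sigma)\big).
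$$
If $y$ is a minimizer, then $p=(x-y)/\sigma$ is a proximal subgradient of $V^*$ at $y$. It is also the gradient at $x$ of a paraboloid touching $V^*_\sigma$ from above at $x$. The inequality $|x-y|^2/(2\sigma)\le V^*(x)-V^*(y)$ shows that $y\to x$, $|p|\,|x-y|\to0$ and $V^*_\sigma\to V^*$ as $\sigma\to0$, uniformly on compact sets. So for $x$ in a given compact subset of $\Omega$ and small $\sigma$, (\ref{clf}) gives $u\in U$ with $|u|\le\alpha(|x|+1)$ and $\langle p,f(x)+g(x)u\rangle<0$.

Let $\psi(v)=v+(v-\frac34)(v-3)/10$. It has positive derivative for $v\ge0$. On $A_i=\{2^{i-1}\le V^*\le2^{i+2}\}$, $i\in\mathbb Z$, put $V^i=2^i\psi(2^{-i}V^*_{\sigma_i})$. Choose $\sigma_i$ so small that the preceding conclusion holds on $A_i$ and
$$
V^i\ge V^*/2\ \mbox{ on }A_i,\qquad V^i>V^*\ \mbox{ on }\partial A_i,\qquad V^i<V^*\ \mbox{ on }\{2^i\le V^*\le2^{i+1}\}.
$$
Then $V(x)=\min\{V^i(x):x\in A_i\}$ is proper. At every $x\in\Omega$ it is touched from above by a smooth $R_x$ with
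\begin{equation}
\label{descent}
\langle\nabla R_x(x),f(x)+g(x)u_x\rangle<0,
\end{equation}
where $u_x\in U$ is bounded for bounded $x$. Put $\Sigma=\Omega$.

If $u_0$ is given, we modify $V$ and $\Sigma$. Take a smooth strict Lyapunov function $V_1$ for $f+gu_0$ near a small closed ball about $0$. Scale it so that $V_1>V+1$ on the boundary sphere. Replace $V$ by $\min(V_1,V+1)$ in the ball and by $V+1$ outside. Property (\ref{descent}) is preserved, and now $V=V_1$ on some ball $\{|x|<2\rho_0\}$. Put $\Sigma=\{|x|\ge\rho_0\}$.

In either case the construction (\ref{cap}) gives a system of branches and vector fields $F_j=f+gu_j$ with $\langle\nabla S_j,F_j\rangle<0$ on $\overline\Omega_j$. For $j\ge1$ the control $u_j\in U$ is constant. The index $j=0$ occurs only when the feedback $u_0$ is given.

Choose a locally finite smooth partition of unity $\{\omega_j\}$ on $\Omega$ with $\omega_j>0$ on $\overline\Omega_j$. For $j\ge1$ let $\omega_j$ be supported in the ball concentric with $\Omega_j$ of twice the radius, and let $\omega_0$ be supported in $\{|x|<2\rho_0\}$. By local finiteness there are smooth positive functions $\varepsilon,T$ on $\Omega$ with
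$$
\langle\nabla S_j,F_j\rangle\le-2\varepsilon,\qquad T\ln(1/\omega_j)\le\varepsilon\qquad\mbox{on }\overline\Omega_j .
$$
Define
$$
H(x,p)=\varepsilon-T\ln\sum_j\omega_je^{-\langle p,F_j\rangle/T}.
$$
Then $H(x,0)=\varepsilon$. Keeping only the $j$-th term of the sum gives $H(x,\nabla S_j)\le0$ on $\Omega_j$. Let $\lambda_j(x,p)$ be the $j$-th term divided by the whole sum. Then
$$
H_p=\sum_j\lambda_jF_j,\qquad -H_{pp}=\frac1{2T}\sum_{i,j}\lambda_i\lambda_j(F_i-F_j)(F_i-F_j)^T .
$$
Since $\lambda_j(x,p')\le C\lambda_j(x,p)$ on compact sets, $H$ is admissible. The map $\upsilon=\sum_j\lambda_ju_j$ takes values in the convex set $U$ and has the required properties.
\QED

\section{Superposition of branches}

Fix $\theta\in(0,1)$ and $\gamma\in(0,\frac12]$, and put
$$
s=n-1+\theta,\qquad\eta=\theta\gamma/4 .
$$
Fix an admissible Hamiltonian and an $\eta$-system for it. The formula $W=-h\ln\sum_je^{-S_j/h}$ can be written as $\sum_je^{-(S_j-W)/h}=1$. We change it in two ways. The exponential is truncated, so that a branch far above the envelope has no effect. The wavelength $h$ is allowed to depend on the level $W$, because $\Omega$ is not compact.

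Let $\chi(t)=\int_t^\infty e^{-\tau}\omega(\tau)\,d\tau$, where $\omega$ is smooth, nonincreasing, positive on $(-\infty,1)$, zero on $[1,\infty)$, and normalized so that $\chi(0)=1$. Then
\begin{equation}
\label{chi}
\chi''\ge-\chi'\ge\chi\ge0 .
\end{equation}
Let $h:(0,\infty)\to(0,1]$ be smooth, with $h(w)\le w$ and $|h'|,|h''|,|h'''|\le\frac12$. Define $W(x)\in(0,S(x)]$ by
\begin{equation}
\label{W}
\sum_{j:\,x\in\Omega_j}\chi(t_j)=1,\qquad t_j=\frac{S_j(x)-W(x)}{h(W(x))} .
\end{equation}
As a function of $W\in(0,S]$, the sum vanishes for $W\le S/2$ and is at least $1$ at $W=S$. Wherever it is positive it has a positive derivative, since $\partial t_j/\partial W=-(1+t_jh')/h$. So $W$ is well defined, and
\begin{equation}
\label{WS}
S/2\le W\le S .
\end{equation}
Where only one branch is present, $W$ equals that branch.

We use two conventions. The constants in $O(\cdot)$ may depend on $x$, but they are bounded on compact subsets of $\Omega$ and {\it do not depend on the function $h$}. The phrase {\it for small $h$} means that $h,|h'|,|h''|,|h'''|$ are bounded by a suitable positive continuous function on $(0,\infty)$. By (\ref{WS}) and the properness of $S$, such a bound can make these four quantities, evaluated at $W(x)$, smaller than any given positive continuous function of $x$.

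Small functions $h$ exist: add up the members of a partition of unity with small positive coefficients. They can be taken constant on any given compact interval, and they stay small when multiplied by a number in $(0,1]$. Below, $h$ and its derivatives are evaluated at $W(x)$ unless another argument is shown.

For small $h$ we have $h<S_j-S$ on $\partial\Omega_j$. The $j$-th term of (\ref{W}) then vanishes identically near $(x,W(x))$ whenever $x\in\partial\Omega_j$. By the implicit function theorem, $W$ is smooth on $\Omega$. The closed loop we shall study is
\begin{equation}
\label{loop}
\dot x=F(x):=H_p(x,\nabla W(x)).
\end{equation}
A dot denotes differentiation along $F$. Put
$$
G=-H_{pp}(x,\nabla W)\ge0,\qquad L=H(x,\nabla W)-\dot W .
$$
Concavity of $H$ gives $L\ge\varepsilon$. For the Hamiltonian (\ref{quadH}), $L$ is the running cost of the feedback $-\frac12Q^{-1}g^T\nabla W$.

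\begin{lemma}
\label{wave}
There is a continuous function $c\ge1$ on $(0,\infty)$, independent of $h$, such that the following holds for small $h$, with $k=1/(ch)$. There is a symmetric matrix $N(x)\ge0$ such that
\begin{equation}
\label{derivs}
\nabla W=O(1),\quad\nabla^2W=-N+O(1),\quad N=O(h^{-1}),\quad\nabla^3W=O(h^{-2}),
\end{equation}
and the function $a=\tr(GN)\ge0$ satisfies
\begin{equation}
\label{loss}
a\ge k(W)\big(\dot W+(1-2\eta)L\big).
\end{equation}
For the Hamiltonian (\ref{quadH}) one can take $c=1$.
\end{lemma}

\Proof Only indices with $0\le t_j\le1$ contribute, and their number is locally bounded. By (\ref{chi}) and (\ref{W}), $D=-\sum_j\chi'(t_j)\ge1$. Put
$$
\pi_j=-\chi'(t_j)/D,\qquad\nu_j=\chi''(t_j)/D,\qquad\bar t=\sum_j\pi_jt_j,\qquad q_j=h\nabla t_j .
$$
Then $\sum_j\pi_j=1$ and $\nu_j\ge\pi_j\ge0$. Differentiating (\ref{W}) once and twice gives
\begin{equation}
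\label{moments}
\sum_j\pi_jq_j=0,\qquad\sum_j\pi_j\nabla^2t_j=h^{-2}\sum_j\nu_jq_jq_j^T .
\end{equation}
Differentiating $S_j=W+t_jh(W)$ gives
\begin{equation}
\label{first}
\nabla S_j=(1+t_jh')\nabla W+q_j .
\end{equation}
Averaging with the weights $\pi_j$ shows that $\nabla W=O(1)$, and hence $q_j=O(1)$.

Differentiate (\ref{first}) and average again. The terms containing $\nabla t_j\nabla W^T$ and its transpose cancel by (\ref{moments}). We obtain
\begin{equation}
\label{second}
(1+\bar th')\nabla^2W=\sum_j\pi_j\nabla^2S_j-\bar th''\,\nabla W\nabla W^T-h^{-1}\sum_j\nu_jq_jq_j^T .
\end{equation}
So the second and third estimates in (\ref{derivs}) hold with
$$
N=\frac1{h(1+\bar th')}\sum_j\nu_jq_jq_j^T .
$$
The gradients of $t_j,\pi_j,\nu_j$ are $O(h^{-1})$, and by (\ref{first}) so is the derivative of $q_j$. Differentiating (\ref{second}) now gives $\nabla^3W=O(h^{-2})$.

By (\ref{first}), $\nabla S_j-\nabla W=q_j+O(|h'|)$. Taylor's formula in $p$ and (\ref{compare}) give
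$$
H(x,\nabla S_j)\ge H(x,\nabla W)+\langle F,q_j\rangle-\tfrac12C(x)\langle Gq_j,q_j\rangle-O(|h'|),
$$
where $C(x)$ is locally bounded and independent of $h$. Average this with the weights $\pi_j$. Use (\ref{eta}), (\ref{moments}), and the inequality $\sum_j\pi_j\langle Gq_j,q_j\rangle\le\frac32ha$. The result is
$$
\dot W+L=H(x,\nabla W)\le\eta\varepsilon+C(x)ha+O(|h'|).
$$
Choose $c$ so that $c(w)\ge C(x)$ whenever $S(x)/2\le w\le S(x)$. For small $h$ the last term is at most $\eta\varepsilon$. Since $\varepsilon\le L$, (\ref{loss}) follows.
\QED

From (\ref{derivs}) we obtain
\begin{equation}
\label{DF}
F=O(1),\qquad DF=GN+O(1),\qquad D^2F=O(h^{-2}).
\end{equation}
In particular $\dv F=a+O(1)$. Put
$$
\Phi(w)=\int_1^wk(v)\,dv .
$$
Then (\ref{loss}) implies $\dv(e^{-\Phi(W)}F)>0$ for small $h$. Thus the superposed wave $e^{-\Phi(W)}$ satisfies Rantzer's divergence inequality \cite{Rantzer}. This controls volume only. To control dimension we must also follow lengths.

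\section{Lengths and volumes in the closed loop}

The eigenvalues of $GN$ are nonnegative, so none exceeds the trace $a$. However, $G$ may be degenerate, and then the norm of $GN$ can be much larger than $a$. Also, $G$ depends on $\nabla W$, which varies on the scale $h$. The metric in the next lemma deals with both difficulties. Put
$$
\beta(x)=\eta\,\varepsilon(x)\,k(W(x)).
$$

\begin{lemma}
\label{metric}
There is a smooth function $\kappa:\Omega\to(0,1]$, independent of $h$, such that the following holds for small $h$, with $r=\kappa h$. There is a smooth positive definite matrix $M(x)$ with $M,M^{-1}=O(1)$. The ellipsoid
$$
\mathcal E_x=\{x+v:\ \langle M(x)v,v\rangle\le r(x)^2\}
$$
lies within distance $\min(1,|x|/2)$ of $x$. We have $\dot r\le\beta r$, and for $x+v\in\mathcal E_x$,
\begin{gather}
\langle\dot Mv,v\rangle+2\langle M(F(x+v)-F(x)),v\rangle\le2(a+\beta)\langle Mv,v\rangle,\label{length}\\
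\dv F(x+v)\ge a-\beta .\label{volume}
\end{gather}
Here $M,\dot M,a,\beta$ are evaluated at $x$.
\end{lemma}

\Proof Note that $h\beta$ is bounded below by a positive continuous function independent of $h$. We choose three smooth functions $\mu,b,\kappa$ in this order, all independent of $h$.

{\it Choice of $\mu$.} For $0<\mu\le1$ let $M_0=(G+\mu^2I)^{-1}$. Since $M_0G=I-\mu^2M_0$,
$$
\langle M_0GNv,v\rangle=\langle Nv,v\rangle-\mu^2\langle Nv,M_0v\rangle .
$$
Because $N\ge0$, the first term is at most
$$
\tr(M_0^{-1}N)\langle M_0v,v\rangle=(a+\mu^2\tr N)\langle M_0v,v\rangle .
$$
For the second term use
$$
|M_0v|^2\le\mu^{-2}\langle M_0v,v\rangle,\qquad|v|^2\le(\|G\|+1)\langle M_0v,v\rangle .
$$
Altogether $\langle M_0GNv,v\rangle\le(a+O(\mu/h))\langle M_0v,v\rangle$, with a constant independent of $\mu$. Fix $\mu(x)$ so small that
\begin{equation}
\label{step1}
\langle M_0GNv,v\rangle\le(a+\beta/4)\langle M_0v,v\rangle .
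\end{equation}

{\it Choice of $b$.} The matrix $M_0$ is now a fixed smooth function of $(x,\nabla W(x))$, and the derivative of $\nabla W$ along $F$ is $-NF+O(1)$. Hence $\dot M_0\le C_1(1+|NF|)M_0$ with $C_1=O(1)$. Since $|NF|^2\le\|N\|\langle NF,F\rangle$, for any $b>0$ we have
$$
C_1|NF|\le b\langle NF,F\rangle+C_1^2\|N\|/(4b).
$$
Fix $b(x)$ so large that the last term is at most $\beta/4$. The first term is cancelled by the derivative of the Hamiltonian itself. Indeed, since $F=H_p$,
$$
\frac{d}{dt}H(x,\nabla W)=\langle H_x,F\rangle+\langle F,\nabla^2W\,F\rangle=-\langle NF,F\rangle+O(1).
$$
Therefore the matrix
$$
M=e^{b(x)H(x,\nabla W)}M_0
$$
satisfies $M,M^{-1}=O(1)$ and
\begin{equation}
\label{step2}
\dot M\le(\beta/4+O(1))M .
\end{equation}
Inequality (\ref{step1}) also holds with $M$ in place of $M_0$.

{\it Choice of $\kappa$.} The ellipsoid $\mathcal E_x$ has diameter $O(\kappa h)$, so for small $\kappa$ it lies in the required ball. Since $\nabla W=O(1)$ and $|h'|\le\frac12$, for small $\kappa$ we also have $h(W(y))\ge h(W(x))/2$ on $\mathcal E_x$. By (\ref{DF}), $DF(y)-DF(x)=O(\kappa/h)$ there. Fix $\kappa(x)$ so that both the absolute value of the trace of this difference and its operator norm in the metric $M(x)$ are at most $\beta/4$.

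By (\ref{DF}), (\ref{step1}) and (\ref{step2}), the left side of (\ref{length}) is at most
$$
\big(2a+\tfrac54\beta+O(1)\big)\langle Mv,v\rangle .
$$
Likewise $\dv F(x+v)\ge a-\beta/4-O(1)$, and $\dot r/r=O(1)+O(|h'|/h)$. For small $h$ each of the remaining $O$-terms is at most $\beta/2$.
\QED

Let $\varphi_t$ be the local flow of (\ref{loop}) in $\Omega$. For $t<t^*(x)$ define
$$
\Xi_t(x)=h(W(\varphi_t(x)))\,\exp\Big(\theta\int_0^tk(W)\big(\dot W+(1-\gamma)L\big)\,d\tau\Big),
$$
where the integral is taken along the trajectory of $x$.

\begin{lemma}
\label{cover}
Let $h$ be small. For compact sets $K,K'\subset\Omega$, $t\ge0$ and $\Lambda>0$,
$$
\Hs^s_\infty\{x\in K:\ t<t^*(x),\ \varphi_t(x)\in K',\ \Xi_t(x)\ge\Lambda\}\le\frac{C(K)\,C'(K')}{\Lambda}.
$$
The constants do not depend on $h,t,\Lambda$.
\end{lemma}

\Proof Let $A$ be the set in question. Choose $c_K\in(0,1]$, independent of $h$, with $c_K^2\|M\|\le1$ on $K$. For $x\in A$ put
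$$
\rho(x)=c_K\,r(\varphi_t(x))\exp\Big(-\int_0^t(a+\beta)\Big).
$$
All integrals in this proof are along the trajectory of $x$.

Let $|y-x|<\rho(x)$ and $v(\tau)=\varphi_\tau(y)-\varphi_\tau(x)$. As long as $\tau\le t$ and the trajectory of $y$ has stayed in the ellipsoids $\mathcal E_{\varphi_\tau(x)}$, (\ref{length}) gives
$$
\langle Mv(\tau),v(\tau)\rangle^{1/2}<r(\varphi_t(x))\exp\Big(-\int_\tau^t(a+\beta)\Big)\le r(\varphi_\tau(x)).
$$
The last step uses $\dot r\le\beta r$ and $a\ge0$. So the trajectory of $y$ cannot reach the boundary of the ellipsoid. It therefore exists on $[0,t]$ and stays inside.

By (\ref{volume}) and Liouville's formula, $\det D\varphi_t(y)\ge\exp\int_0^t(a-\beta)$. Since $n-s=1-\theta$ and $c_Kr\le1$,
$$
\rho(x)^{n-s}\det D\varphi_t(y)\ge c_K\,r(\varphi_t(x))\exp\int_0^t(\theta a-2\beta).
$$
From (\ref{loss}), $\varepsilon\le L$ and $2\eta+2\eta/\theta\le\gamma$ we get
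$$
\theta a-2\beta\ge\theta k(W)\big(\dot W+(1-\gamma)L\big).
$$
Consequently $\varphi_t$ maps the ball with center $x$ and radius $\rho(x)$ onto a set of volume at least
$$
v_n\,c_K\,(\min_{K'}\kappa)\,\Lambda\,\rho(x)^s ,
$$
where $v_n$ is the volume of the unit ball. This image lies in the unit neighborhood of $K'$.

By Vitali's covering lemma there is a countable disjoint family of these balls whose fivefold enlargements cover $A$. Their images are disjoint, because $\varphi_t$ is injective. Adding the volumes of the images bounds $\sum_i\rho(x_i)^s$ by $C(K)C'(K')/\Lambda$, and the lemma follows.
\QED

\section{Failure set of the semi-classical feedback}

\begin{lemma}
\label{null}
For small $h$, the set of $x\in\Omega$ whose trajectory under (\ref{loop}) does not tend to the origin has zero $\Hs^s$-measure.
\end{lemma}

\Proof For integers $l\ge3$ let $K_l=\{l\le S\le l+1\}$. Since $F=O(1)$, a trajectory that crosses this shell stays in it during a time interval of length at least $\tau_l\in(0,1]$, where $\tau_l$ is independent of $h$. For small $h$ we have
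\begin{equation}
\label{smallh}
\theta(1-\gamma)k(W)\varepsilon\ge1,\qquad|h'|\le\frac{\theta}{2c},\qquad e^{\theta\Phi(l/2)/2}\ge\frac{l\,C'(K_l)}{\tau_l}\quad(l\ge3).
\end{equation}
Indeed, the last condition follows from an upper bound for $h$ on $[(l-1)/2,l/2]$. The first condition gives
\begin{equation}
\label{Xi}
\Xi_t(x)\ge h(w)\,e^{\theta\Phi(w)-\theta\Phi(W(x))+t},\qquad w=W(\varphi_t(x)).
\end{equation}

Fix a compact set $K\subset\Omega$. A trajectory that does not tend to the origin either has a limit point in $\Omega$ as $t\to t^*(x)$ or tends to infinity.

In the first case $t^*(x)=\infty$. Since the speed is locally bounded, there is an integer $i$ such that the trajectory lies in $K'=\{1/i\le|x|\le i\}$ at infinitely many of the times $t=j/i$, $j\in\mathbb N$. For $x\in K$ and such a time, (\ref{Xi}) gives $\Xi_t(x)\ge c_1e^t$, with $c_1>0$ depending only on $K,i,h$. By Lemma \ref{cover}, for fixed $i$ these points $x$ form a set of content at most ${\rm const}\cdot\sum_{j\ge j_0}e^{-j/i}$, for every $j_0$. This content is therefore zero.

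In the second case, let $l\ge3$ exceed $\max_KS$. The trajectory lies in $K_l$ at some time $t=j\tau_l$. At that time $w\ge l/2>1$. The second condition in (\ref{smallh}) makes $he^{\theta\Phi/2}$ nondecreasing, so (\ref{Xi}) gives
$$
\Xi_t(x)\ge c_2\,e^{\theta\Phi(l/2)/2}e^t ,
$$
with $c_2>0$ depending only on $K$ and $h$. Apply Lemma \ref{cover} and sum over $j$, using $\sum_{j\ge0}e^{-j\tau_l}\le2/\tau_l$. By (\ref{smallh}), the escaping points of $K$ have content at most $2C(K)/(c_2l)$. Letting $l\to\infty$ shows that this content is zero.

Finally, $\Omega$ is a countable union of compact sets $K$.
\QED

We can now state the main result.

\begin{theorem}
\label{main}
Let the smooth system (\ref{system}), with closed convex control set $U$, be asymptotically controllable, and let $0<\theta<1$. Then there is a smooth feedback $u:\R^n\setminus\{0\}\to U$, bounded on bounded sets, such that
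$$
\Hs^{n-1+\theta}(E(u))=0 .
$$
Suppose in addition that a smooth feedback $u_0$ with values in $U$ makes the origin locally asymptotically stable. Then $u$ can be chosen smooth on $\R^n$ and equal to $u_0$ near $0$. In that case the origin is asymptotically stable, and $E(u)$ is the closed set complementary to its basin of attraction.
\end{theorem}

\Proof Take $H$, the branches and $\upsilon$ from Lemma \ref{branchC}. A $0$-system is an $\eta$-system for every $\eta>0$. Construct $W$ with $\gamma=\frac12$ and small $h$, and put $u(x)=\upsilon(x,\nabla W(x))$. The closed loop is (\ref{loop}), so Lemma \ref{null} applies. The other assertions follow from the properties of $\upsilon$.
\QED

For the semi-quadratic problem the same covering estimate also controls the cost. Let $J_u(x)$ be the total cost of the closed-loop trajectory from $x$, with $J_u=\infty$ on $E(u)$.

\begin{theorem}
\label{optimal}
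Consider a standard problem (\ref{system}), (\ref{bellman}). Let $\mathcal N$ be an open neighborhood of its singular set, let $K\subset\R^n$ be compact, and let $\theta,\lambda\in(0,1)$. Then for all sufficiently large numbers $k$ there is $W_k\in C^\infty(\R^n)$ such that the feedback
$$
u_k=-\tfrac12Q^{-1}g^T\nabla W_k
$$
has the following properties.
\begin{itemize}
\item[i.] It equals the optimal feedback $-\frac12Q^{-1}g^T\nabla B$ outside $\mathcal N$ and near the origin. The origin is locally exponentially stable.
\item[ii.] The set $E(u_k)$ is closed, and $\Hs^{n-1+\theta}(E(u_k))=0$.
\item[iii.] With a constant $C$ independent of $k$,
$$
\Hs^{n-1+\theta}_\infty\{x\in K:\ J_{u_k}(x)>B(x)+\lambda\}\le C\,k\,e^{-\theta\lambda k/4}.
$$
\end{itemize}
\end{theorem}

\Proof Take $\delta$ from Lemma \ref{branchB}, and shrink $\mathcal N$ so that it misses $\{B\le\delta\}$. Choose $b_0\ge\delta$ with $B\le b_0$ on $K$, and put
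$$
\gamma=\frac{\lambda}{2(b_0+1)},\qquad K'=\{\delta\le B\le4(b_0+1)\}.
$$
Use the $\eta$-system of Lemma \ref{branchB}, and take $c=1$ in Lemma \ref{wave}. For every large number $k$ there is a small $h$ equal to $1/k$ on $[\delta/4,4(b_0+1)]$. Let $W=W_k$ be given by (\ref{W}).

By (\ref{envelope}) and (\ref{WS}), $B/4\le W\le B$ everywhere and $W=B$ outside $\mathcal N$. This gives (i), and Lemma \ref{null} gives (ii). Also, on $K'$ the function $k(W)$ is the constant $k$.

To prove (iii), let $x\in K$ satisfy $J_{u_k}(x)>B(x)+\lambda$. Then $B(x)>\delta$, because the feedback is optimal on the invariant set $\{B\le\delta\}$. Put
$$
\Delta(t)=W(\varphi_t(x))-W(x)+(1-\gamma)\int_0^tL\,d\tau .
$$
Follow the trajectory until either $\Delta=\lambda/2$ or $B=\delta$. Up to that time $W\le b_0+1$ and $\int_0^tL\le2(b_0+1)$. So the trajectory stays in $K'$, and one of the two events occurs by the time $t_1=2(b_0+1)/\min_{K'}\varepsilon$.

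Suppose that $B=\delta$ is reached at a time $t$ with $\Delta(t)\le\lambda/2$. Then $J_{u_k}(x)=\int_0^tL+\delta$, and so
$$
(1-\gamma)J_{u_k}(x)\le W(x)+\lambda/2\le B(x)+\lambda/2\le(1-\gamma)(B(x)+\lambda).
$$
This contradicts the choice of $x$. Hence $\Delta$ reaches $\lambda/2$ first.

On $K'$ the derivative $\dot\Delta$ is bounded independently of $k$. Choose $\tau_0>0$, independent of $k$, with $|\dot\Delta|\tau_0\le\lambda/4$ there. At some multiple $t\le t_1$ of $\tau_0$ the trajectory has not yet left $K'$ and $\Delta(t)\ge\lambda/4$. At that time
$$
\Xi_t(x)=k^{-1}e^{\theta k\Delta(t)}\ge k^{-1}e^{\theta\lambda k/4}.
$$
Apply Lemma \ref{cover}, with both compact sets equal to $K'$, to each of these at most $1+t_1/\tau_0$ times. This gives (iii).
\QED

\section{A horseshoe that no feedback can remove}

We now show that $\theta=0$ is impossible in both theorems. Let $n\ge3$. Take a bounded open solid torus in $\R^n$, away from the origin, with coordinates $(\vartheta,y)\in(\R/2\mathbb Z)\times\R^{n-1}$. Put
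$$
P=[-1,1]^{n-1},\qquad P_\pm=\{y\in P:\ |y_1\mp\tfrac12|\le\tfrac14\},
$$
$$
A_\pm(y)=\Big(8(y_1\mp\tfrac12),\ \frac{y_2}4\pm\frac12,\ \frac{y_3}4,\ \dots,\ \frac{y_{n-1}}4\Big).
$$

The boxes $P_\pm$ can be moved to $A_\pm(P_\pm)$ while remaining disjoint. First shrink all coordinates except $y_1$, then shift the boxes in opposite directions along the $y_2$-axis, and then transform $y_1$. Extending the velocity of this motion by cutoffs gives a smooth field $Y(\vartheta,y)$, compactly supported in $(1,2)\times\R^{n-1}$. The flow of $dy/d\vartheta=Y$ from $\vartheta=1$ to $\vartheta=2$ equals $A_\pm$ on $P_\pm$. Let $Z$ be the union of $[0,1]\times P$ and the two compact tubes swept out by $P_\pm$.

Let $\zeta\ge0$ be a nonzero smooth function of $\vartheta$ supported in $(0,1)$. Near $Z$ define
$$
f=\partial_\vartheta+Y,\qquad g_i=\zeta(\vartheta)(1-y_i^2)\,\partial_{y_i}\quad(1\le i\le n-1),
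$$
and cut these fields off inside the torus. Let $\varrho\ge0$ be a smooth function that vanishes exactly on $Z$ and equals $1$ near the origin and near infinity. Consider the system with $m=2n-1$ inputs
\begin{equation}
\label{example}
\dot x=f(x)+\sum_{i=1}^{n-1}u_ig_i(x)+\varrho(x)\hat u,\qquad\hat u\in\R^n .
\end{equation}

\begin{theorem}
\label{sharp}
Let $n\ge3$.
\begin{itemize}
\item[i.] With $U=\R^m$, the system (\ref{example}) is controllable, asymptotically controllable, and locally stabilizable by smooth feedback. With $\varepsilon=|x|^2$ and $Q=I$ it defines a standard problem.
\item[ii.] Let $U$ be a sufficiently large cube centered at $0$. Then every smooth system (\ref{system}) whose fields are sufficiently close, uniformly on $\R^n$, to those of (\ref{example}) is asymptotically controllable and locally stabilizable by smooth feedback. These systems include real analytic ones.
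\end{itemize}
In both cases every locally Lipschitz feedback $u:\Omega\to U$ satisfies
$$
\dim_HE(u)>n-1,\qquad\Hs^{n-1}_\infty(E(u)\cap Z)\ge c_0,
$$
where $c_0>0$ does not depend on $u$.
\end{theorem}

\Proof {\it Controllability.} For $\vartheta\ne0$ the slice of $Z$ is one box or two disjoint boxes in $\R^{n-1}$. Since $n-1\ge2$, the open set $\R^n\setminus Z$ is connected. With $U=\R^m$, every smooth path in it is a trajectory.

A trajectory starting in $Z$ either leaves $Z$ or arrives at $\{0\}\times P$. If $|y_1|<1$ there, a constant control $u_1$ brings $y_1$ to $0$ at $\vartheta=1$. If $|y_1|=1$, then $y_1$ does not change. In both cases the trajectory misses $P_\pm$ and leaves $Z$. In reverse time the same argument applies to $y_2$, since $\frac14\le|y_2|\le\frac34$ on $A_\pm(P_\pm)$. So the system is controllable. Near the origin and near infinity it is $\dot x=\hat u$, and the rest of (i) follows.

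For (ii), cover a large closed ball by finitely many compact sets, each steered into a small open ball about $0$ by one bounded control in finite time. Take $U$ large enough to contain the values of these controls. They still do their job after a small perturbation of the system. In the small ball and outside the large one, the perturbed system can realize any velocity of norm at most $1$, by a control in $U$ that depends smoothly on the state and the velocity. This gives asymptotic controllability, and the velocity $-x$ gives a local stabilizer. Analytic examples come from Whitney's uniform approximation by analytic maps, after subtracting the value of the drift at $0$.

\vspace{0.1cm}

{\it Doubling of arcs.} Fix a locally Lipschitz feedback. By a {\it crossing} we mean an arc in a slice $\{\vartheta\}\times P$, $0\le\vartheta\le\frac12$, parametrized by a compact interval and joining the faces $y_1=-1$ and $y_1=1$. We claim that there is $\Gamma>2$ with the following property. The parameter interval of any $\ell$-Lipschitz crossing contains two compact subintervals, at distance at least $1/(\Gamma\ell)$ from each other, on each of which one turn of the closed-loop flow near $Z$ produces a $\Gamma\ell$-Lipschitz crossing in $\{0\}\times P$.

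Consider case (i). Whatever the inputs are, $\dot\vartheta=1$ on $Z$, and the cube $P$ and its faces are preserved for $0\le\vartheta\le1$. The crossing is therefore carried to an arc in $\{1\}\times P$ joining the same two faces. This arc has subarcs in $P_-$ and $P_+$ along which $y_1$ runs through $[-\frac34,-\frac14]$ and $[\frac14,\frac34]$, respectively. They are at distance at least $\frac12$ from each other.

In the tubes the inputs have no effect, so the second half of the turn applies $A_\pm$. On each image arc $y_1$ runs from $-2$ to $2$, and the other coordinates lie in $[-\frac34,\frac34]$. Each image therefore contains a crossing. The passage maps between slices are Lipschitz, with a constant that depends only on the feedback. This proves the claim in case (i).

In case (ii) the inputs are bounded. By Gronwall's inequality, on bounded time intervals a perturbed trajectory is close to any trajectory of (\ref{example}) with the same input signal and a nearby initial point. This closeness is uniform over all feedbacks. So the arc at $\vartheta=1$ is close to $P$, and its ends are close to the two faces. Its subarcs with $|y_1\mp\frac12|\le\frac14$ are close to $P_\pm$, and their further passage is close to $A_\pm$. The margins $2>1$ and $\frac34<1$ absorb the errors. Along these trajectories $\dot\vartheta$ is close to $1$, so the passage maps are again Lipschitz. The claim follows.

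\vspace{0.1cm}

{\it Dimension.} Fix
$$
z=(\vartheta,y_2,\dots,y_{n-1})\in[0,\tfrac12]\times[-1,1]^{n-2},
$$
and apply the claim repeatedly to the straight crossing parametrized by $y_1$. We obtain a binary tree of nested compact intervals. The $2^j$ intervals of generation $j$ are at mutual distance at least $\Gamma^{-j}$. Let $E_z$ be the set of points that belong to an interval of every generation. Their trajectories turn near $Z$ forever, so $E_z\subset E(u)\cap Z$.

Put $\alpha_0=\ln2/\ln\Gamma$. A set with diameter in $[\Gamma^{-j-1},\Gamma^{-j})$ meets at most one interval of generation $j$. Every infinite branch of the tree contains a point of $E_z$. Hence, for any cover of $E_z$ by intervals of length less than $1$, the corresponding numbers $2^{-j}$ sum to at least $1$. The $\alpha_0$-th powers of the lengths then sum to at least $\frac12$. Thus $\Hs^{\alpha_0}(E_z)\ge\frac12$ for every $z$.

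Eilenberg's inequality \cite[2.10.25]{Federer} states that, for a Lipschitz map $\pi$ into $\R^{n-1}$,
$$
\int^*\Hs^{\alpha_0}(A\cap\pi^{-1}(z))\,dz\le C\,\Hs^{n-1+\alpha_0}(A).
$$
Apply it to $A=E(u)\cap([0,\frac12]\times P)$ and the projection $\pi$ along $y_1$. It gives $\dim_HE(u)\ge n-1+\alpha_0$. Finally, $\pi$ maps $A$ onto a fixed $(n-1)$-dimensional box. This gives the lower bound for $\Hs^{n-1}_\infty$.
\QED

\end{document}
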